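# The Price of Polynomial Time in Multi-Armed Bandits with Combinatorial Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which a strategy is a feasible set of at most $N$ out of $K$ arms. When only a $\beta$-approximation algorithm is available, a policy is judged by its $\beta$-regret, the shortfall from a $1/\beta$ fraction of the optimal reward over $n$ slots. Li, Tang and Zhou bounded it by order $n^{5/6}$, with channel access on conflict graphs as their NP-hard application. We determine how far this bound can be lowered. For every rational $\beta\ge2$ we give a class of conflict graphs that has an elementary $\beta$-approximation algorithm. Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time policy has $\beta$-regret at least $N^{-\delta}\min\{\sqrt{KNn},KN\}$ on this class at polynomial horizons, for every $\delta>0$, even though it sees the whole graph. This is tight up to the factor $N^{\delta}$. With unlimited computation the $\beta$-regret is $O(K\ln^3N)$, so polynomial time costs a factor of almost $N$. We also prove an unconditional result for arbitrary constraints. With $Q$ calls to a black box that approximately completes partial strategies, the minimax $\beta$-regret has the exact order $\min\{\sqrt{KNn},\ KN\ln(2K/N)/((\beta-1)\ln Q)\}$.

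## 1. Introduction

In a bandit problem with combinatorial strategies, a decision maker repeatedly picks a feasible set of arms, observes their values and collects the sum. Finding the best set is often NP-hard even when the means are known. In a wireless network, for example, it is the maximum weighted independent set problem on the conflict graph.

For such problems Li, Tang and Zhou (2013) compare a policy with a $1/\beta$ fraction of the optimum, where $\beta$ is the ratio of the available approximation algorithm. Their policy DFL uses $O(K)$ time and space per slot besides that algorithm. They give a distribution-free bound of order $n^{5/6}$ and conjecture that order $\sqrt n$ is possible. Later work gives $O(\sqrt{KNn\ln n})$ for another policy (Wang and Chen 2017).

Lower bounds are harder to obtain. The usual $\Omega(\sqrt{KNn})$ bound concerns ordinary regret. A policy that does slightly better than the ratio $\beta$ earns a surplus in every slot, which eventually pays for all its exploration. Indeed, the $\beta$-regret is negative in the simulations of Li, Tang and Zhou. A strong lower bound must show, on the same instance, that learning is slow and that almost no surplus can be computed.

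We prove two such bounds, together with a matching upper bound.

- **Explicit conflict graphs (Theorem 3).** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy improves on $\min\{\sqrt{KNn},KN\}$ by a factor $N^\delta$. The policy knows the graph and may play any independent set.
- **Tightness (Theorem 5).** For fixed $\beta>1$, that order is attained with two calls to the approximation algorithm and $O(K)$ further work per slot. Exponential time reduces it to $O(K\ln^3N)$.
- **Arbitrary constraints (Theorem 8).** In a black-box model we find the tradeoff between computation and $\beta$-regret up to constant factors. With two calls per slot, the minimax $\beta$-regret first rises like $\sqrt n$ and then falls like $1/\ln n$.

Section 2 discusses earlier work, Section 3 introduces the conflict graphs, and Section 4 fixes the model. Sections 5, 6 and 7 present the three results. Section 8 returns to channel access and Section 9 concludes. All proofs are in the Appendix.

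## 2. Related Work

With exact optimization, the minimax regret has order $\sqrt{KNn}$ (Audibert et al. 2014, Kveton et al. 2015). Ye et al. (2025) come within a factor $\ln N$ of it by extending the MOSS index of Audibert and Bubeck (2009). The lower bounds in this line, including those of Merlis and Mannor (2020), are for $\beta=1$.

Approximation regret was studied for adversarial rewards by Kakade et al. (2009), Garber (2017) and Hazan et al. (2018). For stochastic rewards it was studied by Chen et al. (2013) and Wang and Chen (2017). Their distribution-free guarantees grow at least like $\sqrt n$.

The closest work on regret is that of Quinn and Aggarwal (2026), on nonlinear rewards. They obtain horizon-independent bounds at any factor strictly weaker than the one their offline method achieves. They also prove a statistical $\Omega(\ln n)$ bound for continuous reserve prices. The principle that a surplus gives bounded regret is thus known. We ask how much surplus an efficient policy can get at the *best* efficiently achievable ratio. We know of no published lower bound that answers this.

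The closest offline work is that of Esmer et al. (2024). They determine the exponential cost of changing an approximation ratio by a constant, given an oracle that extends partial solutions. Our black-box model is a weighted maximization version of theirs. Hazan and Koren (2016) prove oracle lower bounds for learning with exact optimization.

We borrow several standard tools:

- The policy combines partial enumeration (Sahni 1975), lazy evaluation (Minoux 1978) and a peeling argument as in MOSS.
- The graph in Section 5 is a variant of the bipartite double cover. Its analysis uses the circle argument of Katona (1972) and the change of measure of Auer et al. (2002).
- Section 7 hides one feasible set, as is usual in oracle lower bounds, inside a list-recoverable code (Guruswami and Indyk 2001).

## 3. A Motivating Example

Let $K$ users share a channel. Adjacent users in a conflict graph cannot transmit together, and each user has an unknown mean data rate. The strategies are the independent sets.

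A simple way to schedule such a network is spatial reuse. Users are grouped into cliques, and the cliques are colored so that cliques of the same color do not interfere. With $\beta$ colors this is a subcoloring (Albertson et al. 1989). We also allow fractional reuse.

Fix a rational $\beta=a/b\ge2$. A **$\beta$-layered graph** is a graph given with a partition of its vertices into layers $V_x$, $x\in\mathbb Z_a$, such that every window $V_x\cup\dots\cup V_{x+b-1}$ induces a disjoint union of cliques.

These graphs have a $\beta$-approximation algorithm for all nonnegative weights, by the partitioning method (see Halldórsson 2000). In each window take the heaviest vertex of each clique, and return the best of the $a$ resulting sets. Each vertex lies in $b$ windows, so some window holds a $b/a$ fraction of the optimal weight.

## 4. Problem Formulation

There are at most $K$ arms. Their reward vectors have entries in $[0,1]$ and are i.i.d. over time, with unknown means $\mu_i$. The feasible family $F$ is nonempty and consists of sets of at most $N$ arms, where $2\le N\le K$. For a weight vector $w$, write $w(S)=\sum_{i\in S}w_i$.

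In slot $t$ a policy plays $S_t\in F$ and observes the arms in $S_t$. With $\lambda_1=\max_{S\in F}\mu(S)$, its $\beta$-regret is
$$\mathfrak R_\beta(n)=\frac{n\lambda_1}{\beta}-E\sum_{t=1}^n\mu(S_t).$$
We assume $\beta>1$ and write $\zeta=1-1/\beta$ and $y_+=\max\{y,0\}$. We consider two ways of presenting $F$.

**Explicit model.** $F$ is the family of independent sets of a $\beta$-layered graph. A *polynomial-time policy* is a randomized algorithm that receives the graph, its layers, $K$, $N$ and $n$, and runs in total time polynomial in $K$ and $n$.

**Black-box model.** A *$\beta$-completion oracle* $\mathcal A$ takes a set $X$ and weights $w\ge0$. If no strategy contains $X$, it reports failure. Otherwise it returns $S\in F$ with $X\subseteq S$ and
$$w(S\setminus X)\ \ge\ \frac1\beta\max_{X\subseteq S'\in F}w(S'\setminus X).\tag{1}$$
The policy knows $K,N,n,\beta$ and a budget $Q$. It learns about $F$ only through at most $Q$ calls, and it plays strategies that the oracle has returned. Let $\mathfrak R^*_\beta(n,Q)$ be the least $\beta$-regret that such a policy can guarantee over all families, oracles and reward distributions.

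On a known conflict graph, any $\beta$-approximation algorithm gives a completion oracle. For independent $X$, set the weights of $X$ and its neighbors to zero and run the algorithm. Then delete those vertices from its answer and add $X$.

## 5. Lower Bound for Polynomial-Time Policies

### 5.1 Naive method

One might combine a bandit lower bound with a theorem that every fixed ratio below $\beta$ is NP-hard. This is too weak. Such a theorem allows a relative surplus $\eta$ as large as $1/\ln N$, and a surplus $\eta$ brings the $\beta$-regret down to about $K/\eta$. To reach $KN$ we must exclude a surplus of nearly $1/N$. The reduction must also use few vertices, because each vertex counts toward $K$.

### 5.2 Layered construction

Let $\Gamma$ be a graph whose vertices are divided into $k$ *cells*, and let $q\ge1$. Call $x,y\in\mathbb Z_a$ *far* if their cyclic distance is at least $b$. The conflict graph $G$ has vertices $(x,u,z)\in\mathbb Z_a\times V(\Gamma)\times\{1,\dots,q\}$. Distinct vertices $(x,u,z)$ and $(y,u',z')$ are adjacent in exactly two cases:

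- **(E1)** $x=y$, and $u,u'$ lie in the same cell.
- **(E2)** $x,y$ are far, $u\ne u'$, and $u,u'$ are adjacent in $\Gamma$ or lie in the same cell.

A window contains only (E1) edges, so $G$ is $\beta$-layered. The vertices are covered by $ak$ cliques, one for each layer and cell. The algorithm of Section 3 returns at most $bk$ vertices. The first lemma shows that any gain over $bk$ can be converted into an independent set of $\Gamma$.

**Lemma 1.** *From an independent set $I$ of $G$ one can compute, in polynomial time, an independent set of $\Gamma$ of size at least $(|I|-bk)/a^3$.*

*Proof:* Appendix A.1.

For each layer $x$ and cell $g$, draw $z_{x,g}\in\{1,\dots,q\}$ uniformly and independently. Call the arms $(x,u,z_{x,g})$ with $u\in g$ *good*. Rewards are independent Bernoulli variables, with mean $p(1+\Delta)$ on good arms and $p$ on the others. Here $0<p\le1/4$ and $0<\Delta\le1$. Let $\bar s=\frac1n\sum_t|S_t|$.

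**Lemma 2.** *Suppose that some independent set of $\Gamma$ meets every cell, that $q\ge4\beta$, and that $np\Delta^2\le q/(16\beta^2)$. Then the $\beta$-regret of any policy, averaged over the $z_{x,g}$, is at least*
$$np\Bigl(\frac{bk\Delta}{2}-(E\bar s-bk)\Bigr).$$

*Proof:* Appendix A.2.

A policy with small $\beta$-regret must therefore play sets of more than $bk$ vertices, and Lemma 1 turns it into an algorithm for independent set. This gives the main theorem.

**Theorem 3.** *Fix a rational $\beta\ge2$ and $\delta>0$. Let $K=K(N)$ and $n=n(N)$ be polynomially bounded integer functions, computable in time polynomial in $N$, with $N\le K\le n$. Suppose $\mathrm{NP}\ne\mathrm{RP}$. Then for every polynomial-time policy and infinitely many $N$, there is a $\beta$-layered graph with at most $K$ vertices, independence number at most $N$ and independent Bernoulli rewards, on which*
$$\mathfrak R_\beta(n)\ \ge\ N^{-\delta}\min\{\sqrt{KNn},\,KN\}.$$

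*Proof:* Appendix A.3.

## 6. A Matching Learning Policy

The policy guesses a few arms of the best strategy, so that the approximation loss falls only on the rest. Its parameters are integers $1\le j\le N$ and $r\ge1$, and a number $0<\epsilon\le1/3$.

Split the arms into $\lceil N/j\rceil$ blocks of size at most $\lceil Kj/N\rceil$. A *seed* is a nonempty set of at most $j$ arms from one block. The family $\mathcal X$ of seeds satisfies
$$|\mathcal X|\le N(2eK/N)^j,\tag{2}$$
and $|\mathcal X|\le K$ when $j=1$.

An arm observed $m$ times with total reward $Y_m$ has index
$$U_0=1,\qquad U_m=\frac{Y_m+\phi(Y_m)}{m},\qquad \phi(y)=\epsilon^{-1/2}y^{1/4}+\epsilon^{-2/3}.$$

> **Algorithm 1.** Give every seed the score $+\infty$. In each slot:
>
> 1. Let $w$ be the vector of current indices, and call $\mathcal A(\emptyset,w)$.
> 2. Repeat $r$ times: take a seed $X$ of highest score and call $\mathcal A(X,w)$. Replace its score by the $w$-weight of the answer, or by $-\infty$ on failure.
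> 3. Play the answer of largest $w$-weight obtained in this slot.

**Lemma 4.** *Let $\eta=\zeta j/(3N)$. For an absolute constant $C\ge3$, Algorithm 1 satisfies*
$$\mathfrak R_\beta(n)\le C\epsilon n\lambda_1-\eta\lambda_1\Bigl(n-\frac{|\mathcal X|}{r}\Bigr)_++CK\Bigl(\frac1\epsilon+\ln^3N\Bigr).$$

*Proof:* Appendix A.4.

Tuning $\epsilon$ gives the following bounds, with absolute constants.

**Theorem 5.** *(i) With $j=r=1$, Algorithm 1 uses two oracle calls and $O(K)$ further time and space per slot. For $n\ge K$ and suitable $\epsilon$,*
$$\mathfrak R_\beta(n)=O\bigl(\min\{\sqrt{KNn},\,KN/\zeta\}\bigr).$$
*(ii) If $|\mathcal X|\le rn/2$, then for suitable $\epsilon$,*
$$\mathfrak R_\beta(n)=O\bigl(KN/(\zeta j)+K\ln^3N\bigr).$$

*Proof:* Appendix A.5.

Part (i) matches Theorem 3. It counts arithmetic operations, but finite precision suffices: rounding indices upward by at most $1/(nN)$ adds at most $1$ to the bound of Lemma 4. Part (ii) with $j=N$ and $r=2^{K+1}$ gives $O(K\ln^3N)$ for fixed $\beta$ in exponential time.

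## 7. Exact Order in the Black-Box Model

Fix $\beta_0>1$. Constants in this section may depend on $\beta_0$, and $N_0$ is a sufficiently large constant. We assume
$$N_0\le N\le K\le n,\qquad 1+\frac{N_0}{N}\le\beta\le\beta_0,\qquad 2n\le Q\le e^{N/\ln^3N}.\tag{3}$$

We hide one large strategy among many smaller decoys. The difficulty is that rewards leak information: a policy that identifies a few arms of the hidden strategy can have the oracle complete them. We therefore make good arms common, but make decoys with many good arms hard to find.

Put $\rho=1/(24\beta_0)$ and $q_0=\lceil4/\rho^2\rceil$, and define $\gamma\in(0,1)$ by $(e\gamma/\rho)^\rho=\rho/(4e^2)$. Let
$$s=\Bigl\lceil\frac{12\ln Q}{\ln(2K/N)}\Bigr\rceil,\quad d=\Bigl\lceil\frac{\zeta N}{4q_0}\Bigr\rceil,\quad k=s+\Bigl\lceil\frac d\zeta\Bigr\rceil,\quad q=\Bigl\lfloor\frac Kk\Bigr\rfloor .$$
By (3), $s=O(N/\ln^3N)$ and $1/\zeta\le\beta_0N/N_0$. Hence
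$$\frac N{4q_0}\le k\le\frac N{q_0},\quad q\ge\max\Bigl\{q_0,\frac{2K}N\Bigr\},\quad d\le\zeta(k-s),\quad k-d\le\frac k\beta+2\zeta s.\tag{4}$$

Arrange $kq$ arms in $k$ rows of length $q$. A *word* is a set with one arm from each row. The instance is drawn as follows.

1. Each arm is good independently with probability $\rho$. Let $\sigma$ be the indicator vector of the good arms. Rewards are independent Bernoulli variables with means $p(1+\Delta\sigma_i)$, where $0<p\le1/4$ and $0<\Delta\le1$.
2. The *code* is a list of $L=\lceil(2e/\rho)^k\rceil$ independent uniform words, independent of $\sigma$. Codewords are counted with multiplicity.
3. A row is *rich* if it has at least $\rho q/2$ good arms. A codeword is *eligible* if its arm in every rich row is good. The hidden word $c^*$ is a uniform eligible codeword, or the first codeword if none is eligible.

Let $F_0$ consist of all subsets of codewords that have at most $k-d$ arms. Let $F$ consist of $F_0$ and all subsets of $c^*$. Fix an exact completion oracle $\mathcal A_0$ for $F_0$ that depends only on the code. The oracle $\mathcal A$ returns an exact optimum over $F$ when $X\subseteq c^*$ and $|X|\ge s$. Otherwise it answers as $\mathcal A_0$ does.

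The *real run* of a policy uses $\mathcal A$. Its *decoy run* uses $\mathcal A_0$, with the same rewards and random bits.

**Lemma 6.** *$\mathcal A$ is a $\beta$-completion oracle for $F$. The two runs differ with probability at most $3Q^{-4}$. Moreover $E\sigma(c^*)\ge3k/4$.*

*Proof:* Appendix A.6.

**Lemma 7.** *If $np\Delta^2\le\rho\gamma q/8$, then $E\sigma(S_t)\le6\rho k$ in every slot of the decoy run.*

*Proof:* Appendix A.7.

Combining these lemmas with Theorem 5 determines the minimax value.

**Theorem 8.** *Under (3),*
$$\mathfrak R^*_\beta(n,Q)=\Theta\Bigl(\min\Bigl\{\sqrt{KNn},\ \frac{KN\ln(2K/N)}{(\beta-1)\ln Q}\Bigr\}\Bigr).$$

*Proof:* Appendix A.8.

The hard families are closed under subsets, so an oracle call also serves as a feasibility test. The lower bound and its proof are unchanged if the policy may play any subset of a returned strategy.

## 8. The Motivating Example Revisited

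Take $N=K$ in the network of Section 3, and any polynomial horizon $n\ge K^2$. Unless $\mathrm{NP}=\mathrm{RP}$, the best $\beta$-regret of a polynomial-time scheduler lies between $K^{2-\delta}$ and $O(K^2)$, for every $\delta>0$. A scheduler with unlimited computation achieves $O(K\ln^3K)$.

The situation is different on geometric conflict graphs that have a polynomial-time approximation scheme. There one can run Algorithm 1 at the ratio $\beta'=(1+\beta)/2$. Since
$$\mathfrak R_\beta(n)=\mathfrak R_{\beta'}(n)-n\lambda_1(1/\beta'-1/\beta),$$
Lemma 4 with a small constant $\epsilon$ gives $O(K\ln^3K)$ in polynomial time. Thus two classes of networks with the same $K$, $N$ and $\beta$ can differ by a factor of almost $N$ in the $\beta$-regret that efficient policies attain.

## 9. Conclusion and Discussion

For fixed $\beta>1$, the $n^{5/6}$ bound of Li, Tang and Zhou on conflict graphs can be lowered to order $\min\{\sqrt{KNn},KN\}$. For rational $\beta\ge2$, a further polynomial improvement by an efficient policy would imply $\mathrm{NP}=\mathrm{RP}$. In the black-box model, extra computation helps only logarithmically throughout the range (3).

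Theorem 3 has two limitations. It loses a factor $N^\delta$, inherited from the known hardness of independent set. It also needs a rational ratio of at least $2$. Theorem 8 has neither limitation, but its hard families are not conflict graphs. We leave open whether explicit conflict graphs are equally hard at ratios below $2$.

## Appendix

### A.1 Proof of Lemma 1

For a cell $g$, let $D_g$ be the set of layers $x$ such that $I$ contains a vertex $(x,u,z)$ with $u\in g$. By (E1) that vertex is unique, so $|I|=\sum_g|D_g|$.

**1. Cells without a far pair.** Suppose that $D_g$ contains no far pair, and let $x\in D_g$. Every other element lies in one of the pairs $\{x+i,\ x+i-b\}$ with $1\le i\le b-1$. Each of these pairs is far, because $a\ge2b$. Hence $|D_g|\le b$.

**2. Cells with a far pair.** For far $x,y$, let $W_{xy}$ be the set of $u\in V(\Gamma)$ that occur in $I$ in both layer $x$ and layer $y$. By (E2), $W_{xy}$ is independent in $\Gamma$.

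If $x,y\in D_g$, then (E2) forces the two corresponding vertices of $I$ to have the same middle coordinate. So $g$ contains a vertex of $W_{xy}$. At most $a^2\max|W_{xy}|$ cells therefore contain a far pair, and each has $|D_g|\le a$.

Adding the two cases gives $|I|\le bk+a^3\max|W_{xy}|$. Return the largest $W_{xy}$. ∎

### A.2 Proof of Lemma 2

**1. The benchmark.** Choose $u_g\in g$ so that the $u_g$ are independent in $\Gamma$. The $ak$ good arms $(x,u_g,z_{x,g})$ are independent in $G$. Hence $\lambda_1/\beta\ge bkp(1+\Delta)$.

**2. Plays of good arms.** Fix a pair $(x,g)$ and condition on the indices of all other pairs. Let $P_z$ be the law of the run when $z_{x,g}=z$. Let $P_0$ be its law when all arms of this clique have mean $p$.

Let $T_z$ count the slots in which the policy plays an arm of this clique with last coordinate $z$. Then $\sum_zT_z\le n$. The Bernoulli divergence satisfies
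$$\mathrm{kl}\bigl(p,p(1+\Delta)\bigr)\le\frac{p^2\Delta^2}{p(1+\Delta)(1-p(1+\Delta))}\le2p\Delta^2 .$$
By the chain rule and Pinsker's inequality,
$$E_zT_z\le E_0T_z+n\sqrt{p\Delta^2E_0T_z}.$$
Averaging over $z$ and using concavity,
$$\frac1q\sum_zE_zT_z\le\frac nq+n\sqrt{\frac{np\Delta^2}{q}}\le\frac n{2\beta}.$$

**3. Summing.** Over the $ak$ cliques, good arms are played at most $bkn/2$ times in expectation. The expected reward is thus at most $npE\bar s+np\Delta bk/2$. Subtract this from $nbkp(1+\Delta)$. ∎

### A.3 Proof of Theorem 3

We use the following theorem of Zuckerman (2007), which derandomizes Håstad (1999): *for every $\kappa>0$, it is NP-hard to approximate the maximum independent set of a $v$-vertex graph within a factor $v^{1-\kappa}$.* A randomized polynomial-time algorithm with this ratio would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

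We may assume that $\delta<1$ is rational. Put $\kappa=\delta/6$. Suppose that a polynomial-time policy has $\beta$-regret below the stated bound on all the stated instances, for all large $N$.

Let $\Gamma$ have $v$ vertices, with $v$ large. We show how to find an independent set of size at least $v^\kappa$ whenever $\Gamma$ has one of size at least $v^{1-\kappa}$. Returning a single vertex when the procedure fails then gives the ratio $v^{1-\kappa}$.

**1. Building the graph.** Let $k=\lfloor v^{1-2\kappa}\rfloor$. Place each vertex independently in one of $k$ cells, uniformly at random. A fixed independent set of size at least $v^{1-\kappa}$ misses some cell with probability at most $ke^{-v^\kappa}\le1/2$. Assume that it misses none.

Set $N=4a^2v$, $K=K(N)$, $n=n(N)$ and $q=\lfloor K/(av)\rfloor$. Then $q\ge4\beta$ and $q\ge K/N$. The graph $G$ has at most $K$ vertices and independence number at most $ak\le N$.

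**2. Choosing the rewards.** Put
$$B=\frac q{16\beta^2},\qquad \Delta=\max\Bigl\{\frac{8a^3v^\kappa}{k},\ \sqrt{\frac{4B}{n}}\Bigr\},\qquad p=\frac B{n\Delta^2}.$$
Then $p\le1/4$. Also $\Delta\le1$, because $3\kappa<1$ and $4B\le K\le n$. For some $c>0$ depending only on $a$ and $b$,
$$\frac{np\,bk\Delta}{4}=\frac{bk}{4}\min\Bigl\{\frac{Bk}{8a^3v^\kappa},\ \frac{\sqrt{Bn}}2\Bigr\}\ge cN^{-5\kappa}\min\{KN,\sqrt{KNn}\}.$$
For large $v$ this exceeds the assumed bound on the $\beta$-regret. Lemma 2 then gives
$$E\bar s\ \ge\ bk+\frac{bk\Delta}{4}\ \ge\ bk+2a^3v^\kappa .$$

**3. Extracting an independent set.** Since $\bar s\le N$, we have $\bar s\ge bk+a^3v^\kappa$ with probability at least $1/N$. In that event some $S_t$ is at least this large. Lemma 1 converts it into an independent set of $\Gamma$ of size at least $v^\kappa$.

The rewards are defined without knowledge of any independent set. So the whole run can be simulated in polynomial time, with exponentially small error from finite precision. One trial, including the choice of cells, succeeds with probability at least $1/(3N)$. Repeating it $6N$ times gives success probability above $2/3$. ∎

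### A.4 Proof of Lemma 4

The choice in each slot depends only on the past, so the successive observations of any one arm are i.i.d. We extend them to an infinite sequence by independent copies. No independence between arms is needed.

In Steps 1 and 2, fix an arm with mean $\mu$ and put $D_m=m\mu-Y_m$. The second and fourth central moments of one observation are at most $\mu$. Therefore
$$ED_m^2\le m\mu,\qquad ED_m^4\le m\mu+3(m\mu)^2 .$$
Both steps are immediate for $\mu=0$, so assume $\mu>0$.

**1. Underestimation.** We claim that
$$E\sup_{m\ge0}(\mu-U_m)_+=O(\epsilon\mu).\tag{5}$$
Suppose $U_m<\mu$. Then $m\ge1$ and $D_m>\phi(Y_m)\ge\epsilon^{-2/3}\ge2$. It follows that $m\mu>2$ and
$$\phi(m\mu)\le\phi(Y_m)+\epsilon^{-1/2}D_m^{1/4}\le2D_m.$$
So for all $m\ge1$,
$$m(\mu-U_m)_+\le\min\{|D_m|,\ 8D_m^4/\phi(m\mu)^3\}.$$

Consider the range $2^l\le m<2^{l+1}$ and put $x=2^l\mu$. It contributes only if $x\ge1$. Doob's inequality then gives
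$$E\max_{m\le2^{l+1}}D_m^4\le(4/3)^4(2x+12x^2)\le45x^2.$$
The expected supremum of $(\mu-U_m)_+$ over this range is therefore at most
$$\frac\mu x\min\{3x^{1/2},\ 360\epsilon^{3/2}x^{5/4}\}=\epsilon\mu\min\{3y^{-1/2},\ 360y^{1/4}\},\qquad y=\epsilon^2x.$$
The values of $y$ double with $l$, so these terms sum to $O(\epsilon\mu)$.

**2. Overestimation.** Let $e_0=0$ and
$$e_m=\frac1m\bigl(Y_m+\epsilon^{-1/2}Y_m^{1/4}-(1+2\epsilon)m\mu\bigr)_+\quad(m\ge1).$$
With $h_m=2\epsilon^{-2/3}/(m+1)$ we have, for all $m\ge0$,
$$U_m\le(1+2\epsilon)\mu+e_m+h_m.\tag{6}$$

Put $m_0=1/(\epsilon^2\mu)$. For $1\le m\le m_0$, Jensen's inequality gives $Ee_m\le2\epsilon^{-1/2}\mu^{1/4}m^{-3/4}$. These terms sum to at most $8/\epsilon$.

For $m>m_0$, the weighted AM–GM inequality gives
$$\epsilon^{-1/2}Y_m^{1/4}\le\frac{\epsilon Y_m}4+\frac3{4\epsilon}\le\epsilon m\mu+|D_m|.$$
Hence $me_m\le(2|D_m|-\epsilon m\mu)_+\le16D_m^4/(\epsilon m\mu)^3$, and $Ee_m\le64/(\epsilon^3\mu m^2)$. These terms sum to at most $128/\epsilon$. Altogether $\sum_mEe_m\le136/\epsilon$.

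**3. The surplus from seeds.** The lemma is trivial if $\lambda_1=0$, so assume $\lambda_1>0$. An optimal strategy $S^*$ splits into at most $\lceil N/j\rceil+N/j\le3N/j$ seeds. One of them, $X^*$, has $\zeta\mu(X^*)\ge\eta\lambda_1$.

Let $u_i=\min\{\mu_i,\inf_mU_{i,m}\}$, and define
$$\theta^-=u(S^*)/\beta,\qquad \theta^+=\theta^-+\zeta u(X^*)\le\lambda_1.$$
Every index vector $w$ satisfies $w\ge u$. By (1), the played strategy always has weight at least $\theta^-$, and the score of $X^*$ never falls below $\theta^+$.

A seed whose score falls below $\theta^+$ is thus never selected again. If the played weight in a slot is below $\theta^+$, then $r$ seeds are lost in this way during that slot. So there are at most $|\mathcal X|/r$ such slots.

Put $\theta_t=\theta^-$ in those slots and $\theta_t=\theta^+$ in the others. By (5),
$$E\sum_t\theta_t\ge\frac{n\lambda_1}\beta+\eta\lambda_1\Bigl(n-\frac{|\mathcal X|}r\Bigr)_+-O(\epsilon n\lambda_1).\tag{7}$$

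**4. From indices to rewards.** Let $m_i$ be the number of observations of arm $i$ before slot $t$. Since $\theta_t$ is at most both $\lambda_1$ and the played weight, (6) gives
$$\theta_t-\mu(S_t)\le2\epsilon\lambda_1+\sum_{i\in S_t}\bigl(e_{i,m_i}+\min\{\lambda_1,h_{m_i}\}\bigr).$$
Each pair $(i,m_i)$ occurs in at most one slot. By Step 2, the terms $e_{i,m_i}$ total $O(K/\epsilon)$ in expectation.

The terms with $h_{m_i}\le\epsilon\lambda_1/N$ total at most $\epsilon\lambda_1$ per slot. With $\alpha=2\epsilon^{-2/3}$, the remaining terms of one arm total at most
$$\int_0^{\alpha N/(\epsilon\lambda_1)}\min\{\lambda_1,\alpha/y\}\,dy=\alpha\bigl(1+\ln(N/\epsilon)\bigr)=O(1/\epsilon+\ln^3N),$$
by Young's inequality. Sum over $t$ and combine with (7). ∎

### A.5 Proof of Theorem 5

For (ii), take $\epsilon=\eta/(2C)$. The first two terms in Lemma 4 then have a nonpositive sum.

For (i), the same choice bounds those two terms by $\eta\lambda_1K\le K$, which gives $O(KN/\zeta)$. The choice $\epsilon=\frac13\sqrt{K/(Nn)}$ gives $O(\sqrt{KNn})$, because $\lambda_1\le N$ and $\sqrt{KNn}\ge K\sqrt N$. Use the better of the two choices. The policy stores $O(K)$ numbers and scans them a constant number of times per slot. ∎

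### A.6 Proof of Lemma 6

We use two Chernoff bounds for a sum $Z$ of independent indicators:
$$P(Z\ge t)\le(e\,EZ/t)^t,\qquad P(Z\le EZ/2)\le e^{-EZ/8}.$$

**1. Validity of the oracle.** If $X\not\subseteq c^*$, the same strategies contain $X$ in $F$ and in $F_0$, so the answer is exact. It is also exact if $X\subseteq c^*$ and $|X|\ge s$.

Let $X\subseteq c^*$ with $|X|<s$. Delete from $c^*$ the $d$ lightest arms outside $X$. The result lies in $F_0$ and contains $X$. By (4), it keeps at least a fraction $1-d/(k-s)\ge1/\beta$ of $w(c^*\setminus X)$. Hence the answer of $\mathcal A_0$ satisfies (1).

**2. The hidden word cannot be guessed.** Condition on $\sigma$. The number $Z$ of eligible codewords is binomial with mean
$$\bar Z\ge L(\rho/2)^k\ge e^k\ge Q^7,$$
by (3) and (4). For a set $X$ of $s$ arms, let $Z_X$ count the eligible codewords that contain $X$. It is binomial with mean at most
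$$\bar Z\bigl(2/(\rho q)\bigr)^s\le\bar Zq^{-s/2}\le\bar ZQ^{-6}.$$
So $P(Z_X\ge\bar ZQ^{-5})\le e^{-Q^2}$, and $P(Z\le\bar Z/2)\le e^{-Q^7/8}$.

There are at most $2^K\le2^Q$ sets $X$. Hence, outside an event of probability at most $Q^{-4}$, we have $Z>0$ and
$$P(X\subseteq c^*\mid\sigma,\text{code})\le2Q^{-5}\quad\text{whenever }|X|\ge s.$$

Given $\sigma$ and the code, the decoy run is independent of $c^*$. The two runs agree unless the decoy run queries some $X\subseteq c^*$ with $|X|\ge s$. This has probability at most $Q\cdot2Q^{-5}+Q^{-4}=3Q^{-4}$.

**3. Its value.** A row fails to be rich with probability at most $e^{-\rho q/8}\le1/8$. If $Z>0$, then $c^*$ has a good arm in every rich row. Therefore $E\sigma(c^*)\ge7k/8-kQ^{-4}\ge3k/4$. ∎

### A.7 Proof of Lemma 7

**1. A property of the code.** Fix a set $R$ of at most $\gamma kq$ arms. A uniform word has at least $\rho k$ arms in $R$ with probability at most
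$$(e\gamma/\rho)^{\rho k}=(\rho/(4e^2))^k\le e^{-k}/L.$$
So at least $q$ codewords do so with probability at most $e^{-kq}$. By a union bound over $R$, the following holds except with probability $(2/e)^{kq}$:

> $(\ast)$ For every set $R$ of at most $\gamma kq$ arms, fewer than $q$ codewords have at least $\rho k$ arms in $R$.

**2. Few arms look good.** Condition on the code and on the policy's random bits. Reveal the observations one at a time, in a fixed order within each slot. The oracle $\mathcal A_0$ does not depend on $\sigma$, so the $\sigma_i$ remain independent under the posterior.

Let $\pi_i$ be the posterior probability that arm $i$ is good. It is a martingale that starts at $\rho$ and moves only when arm $i$ is observed. *Mark* the arm permanently when $\pi_i$ first exceeds $2\rho$.

For an observation of an unmarked arm, put $\bar p=p(1+\Delta\pi_i)\in[p,1/2]$. The increment of $\pi_i$ has conditional variance
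$$\frac{\bigl(\pi_i(1-\pi_i)p\Delta\bigr)^2}{\bar p(1-\bar p)}\le8\rho^2p\Delta^2 .$$
Stop each martingale when its arm is marked. It has then moved by more than $\rho$. There are at most $nk$ observations, so the expected number of marked arms is at most $8p\Delta^2nk\le\rho\gamma kq$. By Markov's inequality, more than $\gamma kq$ arms are marked with probability at most $\rho$.

**3. Codewords with many marks.** Call a codeword *heavy* once it has at least $\rho k$ marked arms. Order the codewords by the time they become heavy, breaking ties by position in the code.

The $l$-th codeword in this order, if it exists, is identified at a stopping time. It then has exactly $\lceil\rho k\rceil$ marked arms. Under the posterior at that time, its unmarked arms are independently good, each with probability at most $2\rho$. By Hoeffding's inequality, it has more than $4\rho k+1$ good arms with probability at most $e^{-2\rho^2k}$.

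If $(\ast)$ holds and at most $\gamma kq$ arms are marked, fewer than $q$ codewords ever become heavy. Let $\mathcal E$ be the event that some heavy codeword has more than $4\rho k+1$ good arms. Then
$$P(\mathcal E)\le(2/e)^{kq}+\rho+qe^{-2\rho^2k}\le3\rho/2,$$
where we use $q\le Q$, (3) and (4).

**4. The played strategy.** Let $c_t$ be the first codeword that contains $S_t$. It is determined at the start of slot $t$.

If $c_t$ is not heavy at that time, its conditional expected number of good arms is at most $\rho k+2\rho k$. If it is heavy, it has at most $4\rho k+1$ good arms outside $\mathcal E$. Therefore
$$E\sigma(S_t)\le E\sigma(c_t)\le4\rho k+1+kP(\mathcal E)\le6\rho k.\qquad∎$$

### A.8 Proof of Theorem 8

Under (3) we have $\zeta=\Theta(\beta-1)$ and $s=\Theta(\ln Q/\ln(2K/N))$.

**1. Lower bound.** Put
$$B=\frac{\rho\gamma q}{8},\qquad\Delta=\max\Bigl\{\frac{12\beta_0\zeta s}{k},\ \sqrt{\frac{4B}n}\Bigr\},\qquad p=\frac B{n\Delta^2}.$$
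Then $p\le1/4$. Also $\Delta\le1$, because $s=O(N/\ln^3N)$ and $4B\le K\le n$.

By Lemma 6, $E\lambda_1\ge pk(1+3\Delta/4)$. Every strategy has mean reward at most $2pk$. By Lemmas 6 and 7, the expected reward of the real run is therefore at most
$$np\bigl(k-d+6\rho\Delta k+6kQ^{-4}\bigr).$$
Since $1/\zeta\le k\le N\le Q/2$, we have $6kQ^{-4}\le\zeta s$. Using (4) and $\rho=1/(24\beta_0)$, the $\beta$-regret averaged over the instance is at least
$$np\Bigl(\frac{\Delta k}{2\beta_0}-3\zeta s\Bigr)\ge\frac{np\Delta k}{4\beta_0}=\frac{Bk}{4\beta_0\Delta}.$$
Now $k=\Theta(N)$ and $B=\Theta(K/N)$, so this is $\Omega(\min\{KN/(\zeta s),\sqrt{KNn}\})$. Some instance attains at least the average.

**2. Upper bound.** Theorem 5(i) uses $2n\le Q$ calls and gives $O(\sqrt{KNn})$. If $Q\le N^{3/2}$, then $\sqrt{KNn}\le KN^{3/4}=O(KN/(\zeta s))$, and we are done.

Otherwise take
$$j=\max\Bigl\{1,\Bigl\lfloor\frac{\ln Q}{4\ln(2eK/N)}\Bigr\rfloor\Bigr\}=\Theta(s).$$
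If $j=1$, Theorem 5(i) suffices. If $j>1$, take $r=\lfloor Q/n\rfloor-1\ge Q/(3n)$, so that the policy makes at most $Q$ calls. By (2),
$$|\mathcal X|\le Q^{2/3}Q^{1/4}\le Q/6\le rn/2.$$
Theorem 5(ii) gives $O(KN/(\zeta j)+K\ln^3N)$. The second term is absorbed by the first, because $j\le\ln Q\le N/\ln^3N$. Choosing the better of the two policies completes the proof. ∎
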